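# Optimal Error Bounds for Approximating a Multiple Eigenvalue from $k$ Products with the Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a known real symmetric $n\times n$ matrix whose $m$th eigenvalue has multiplicity $\mu<n$. Let $\Delta$ be an unknown symmetric perturbation with $\|\Delta\|\le\varepsilon$, where $\varepsilon$ is known and less than half the spectral gap. We ask how well a deterministic algorithm can approximate $\lambda_m(X+\Delta)$ from $k$ products $\Delta v$. For $k<\mu$, the least worst-case error is exactly $\varepsilon$. For $k\ge\mu$, it is $O(\varepsilon^{1+2k/\mu})$ as $\varepsilon\to0$, and this exponent is optimal for every $X$ with $n\ge29k$. Thus Wigner's $2j+1$ rule extends to the fractional values $j=k/\mu\ge1$. For the worst $X$ with prescribed multiplicity and gaps, we also find the exact rate of convergence as $k\to\infty$, and the leading constant as $\varepsilon\to0$ to within a factor of 4 (exactly if $\mu\le2$). The upper bound carries over to singular values.

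**Key words.** Error bound, multiple eigenvalue, matrix-vector product, Wigner's rule, optimal algorithm

## 1 Introduction

Approximations of the eigenvalues of a perturbed symmetric matrix are a basic tool in sensitivity analysis and eigenvalue optimization. Often the unperturbed matrix $X$ has already been diagonalized, while the perturbation $\Delta$ is accessible only through products $\Delta v$. The cost of an approximation is then naturally measured by the number of these products. We first recall the results closest to ours.

Suppose that $\lambda_m(X)$ has multiplicity $\mu$. Its first- and second-order directional derivatives were found by Hiriart-Urruty and Ye [8] and by Torki [17]. Lu and Pong [11] gave explicit constants in the estimate
$$\lambda_m(X+\Delta)=\lambda_m(X)+\lambda_{i_m}\big(U^T(\Delta+\Delta Q\Delta)U\big)+O(\|\Delta\|^3); \tag{1}$$
see also Carlsson [2]. Here the columns of $U$ are an orthonormal basis of the eigenspace, $i_m$ is the position of $m$ in its cluster, and $Q$ is the pseudoinverse of $\lambda_m(X)I-X$.

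Formula (1) involves $\Delta$ only through $\Delta U$, so it costs $\mu$ products. More generally, Wigner's rule [19] says that eigenvectors correct to order $j$ determine eigenvalues to order $2j+1$. Counted in products, its block form gives an error $O(\|\Delta\|^{2j+1})$ for $j\mu$ products. Remainder bounds for the underlying series can be found in [10, 16, 18]. Lower bounds on the number of products are known for linear systems [5, 13] and for leading eigenvectors [1, 15]. They concern a matrix that is entirely unknown.

In this paper, we ask for the smallest error attainable with $k$ products. An *algorithm* knows $X$, $m$ and a number $\varepsilon\ge\|\Delta\|$. It chooses $k$ vectors $v$ deterministically and adaptively, receives the products $\Delta v$, and returns a number $\hat\lambda$. Arithmetic is exact and free. We set
$$e_k(X,\varepsilon):=\inf_{\text{algorithms}}\ \sup_{\Delta=\Delta^T,\ \|\Delta\|\le\varepsilon}|\hat\lambda-\lambda_m(X+\Delta)|.$$
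Let $g\le g'\le\infty$ be the distances from $\lambda_m(X)$ to the two neighboring distinct eigenvalues, and let $0<\varepsilon<g/2<\infty$. We show that $e_k=\varepsilon$ for $k<\mu$, while for every $k\ge\mu$,
$$e_k(X,\varepsilon)\le C\varepsilon\rho_*^{2k/\mu},\qquad \rho_*:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa:=\frac{1+2\varepsilon/g'}{1-2\varepsilon/g}. \tag{2}$$
The constant $C$ depends only on $\mu$ and $\varepsilon/g$, and it tends to 1 as $\varepsilon/g\to0$. This bound is sharp in three respects.

- The order $\varepsilon^{1+2k/\mu}$ is optimal for every $X$ with $n\ge29k$. In particular, (1) has the best order for its cost when $n\ge 29\mu$.
- For the worst $X$ with the given multiplicity and gaps, the factor $\rho_*^{2/\mu}$ per product is optimal at each $\varepsilon<g/2$.
- For the worst $X$, the leading constant as $\varepsilon\to0$ is optimal to within a factor of 4, and exactly if $\mu\le2$. It depends on the harmonic mean of the two gaps.

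We have not found the fractional orders in earlier work. For example, three products determine a double eigenvalue to within $O(\varepsilon^4)$, whereas the block rule needs four to improve on $O(\varepsilon^3)$. To see the mechanism, let $U=(u_1\ u_2)$ and take
$$v_1=u_1,\qquad v_2=u_2+\varepsilon^{-1/2}Q\Delta v_1,\qquad v_3=Q\Delta v_1-\varepsilon^{1/2}Q\Delta v_2 .$$
Both corrected eigenvectors $u_l+Q\Delta u_l$ lie within $O(\varepsilon^{3/2})$ of the span of these three vectors.

For a simple extreme eigenvalue, $\rho_*^2$ is the Chebyshev rate familiar from the Lanczos method [14]. In (2) it is attained however large $\|X\|$ is, and interior eigenvalues are covered as well.

Several ingredients of the proofs are borrowed. We dilate $\Delta/\varepsilon$ to a reflection as in Halmos [7]. We then recenter by a Möbius transformation, which is the device behind the Eyre–Milton iteration for composites [6]. Our schedule of products resembles the "spectral tetris" construction of tight frames [3]. That single-vector methods can compete with block methods was shown for low-rank approximation in [12]. The lower bounds use a resisting oracle in the tradition of [13], controlled here by a determinant.

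Section 2 fixes notation and proves some lemmas. Section 3 contains the upper and lower bounds for eigenvalues, and Section 4 treats singular values.

## 2 Notations and technical preliminaries

All matrices are real. We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, $\lambda_1\ge\lambda_2\ge\cdots$ for their eigenvalues, $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. A *reflection* is a symmetric orthogonal matrix. We use Weyl's inequalities [9] without comment.

Fix $X\in\mathcal S^n$ and $m$. After a shift, we assume that $\lambda_m(X)=0$. Let $\mu<n$ be its multiplicity, and let $i=i_m$ be the number of indices $l\le m$ with $\lambda_l(X)=0$. Let $(U\ \widetilde U)$ be an orthogonal matrix such that the $\mu$ columns of $U$ span $\ker X$, and put $D=\widetilde U^TX\widetilde U$.

Let $g_+$ be the least positive eigenvalue of $X$, and $-g_-$ the greatest negative one. A missing gap is taken to be $\infty$. As in [11], $r_m=\frac12\min\{g_+,g_-\}$. Throughout,
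$$0<\varepsilon<r_m,\qquad q:=\frac{\varepsilon}{2r_m-\varepsilon}<1 .$$
For $|t|\le\varepsilon$ and $\|\Delta\|\le\varepsilon$, define
$$Q_t:=\widetilde U(tI-D)^{-1}\widetilde U^T,\qquad M_\Delta(t):=\sum_{l\ge0}U^T\Delta(Q_t\Delta)^lU .$$
The series converges because $\|\varepsilon Q_t\|\le q$. At $t=0$, its first two terms give the matrix in (1).

**Lemma 1.** *If $\|\Delta\|\le\varepsilon$ and $|t|\le\varepsilon$, then*
$$\lambda_m(X+\Delta)-t=\vartheta\,\big(\lambda_i(M_\Delta(t))-t\big)\quad\text{for some }\vartheta\in[1-q^2,1].$$

*Proof.* The matrix $D+\widetilde U^T\Delta\widetilde U-tI$ is nonsingular and has $m-i$ positive eigenvalues. Its Schur complement in $X+\Delta-tI$ is $M_\Delta(t)-tI$. By additivity of inertia, the function $\varphi(t)=\lambda_i(M_\Delta(t))-t$ vanishes at $t=\lambda_m(X+\Delta)\in[-\varepsilon,\varepsilon]$.

Next, $M_\Delta'(t)=-S^TS$, where $S=(tI-D-\widetilde U^T\Delta\widetilde U)^{-1}\widetilde U^T\Delta U$. From $(tI-D)Sx=\widetilde U^T\Delta(Ux+\widetilde USx)$ we get $\|Sx\|^2\le q^2(\|x\|^2+\|Sx\|^2)$. Hence $\|S\|^2\le q^2/(1-q^2)$, and all difference quotients of $\varphi$ lie in $[-1/(1-q^2),-1]$. ∎

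We will work in a larger space $\mathcal H=\mathbb R^n\oplus\mathbb R^{n'}$, to which $U$ and $Q_t$ are extended by zero. A reflection $\Sigma$ of $\mathcal H$ *dilates* $\Delta$ if its leading $n\times n$ block is $\Delta/\varepsilon$. For $|c|<1$, put
$$R:=(\varepsilon Q_t+cI)(I+c\varepsilon Q_t)^{-1}=\tanh\big(\operatorname{artanh}(\varepsilon Q_t)+(\operatorname{artanh}c)I\big). \tag{3}$$
Then $R$ is symmetric, $\|R\|<1$, $RU=cU$, and $R=cI$ on $\mathbb R^{n'}$.

**Lemma 2.** *If $\Sigma$ dilates $\Delta$, then*
$$M_\Delta(t)/\varepsilon=(1-c^2)\,U^T(\Sigma-R)^{-1}U-cI .$$

*Proof.* Write $A=\varepsilon Q_t$. Since $A$ and $U$ are supported on $\mathbb R^n$, summing the series gives $M_\Delta(t)/\varepsilon=U^T(\Sigma-A)^{-1}U$. From $\Sigma^2=I$ we have
$$(I+cA)(\Sigma-R)=(\Sigma-A)(I-c\Sigma).$$
As $AU=0$, it follows that $(\Sigma-A)^{-1}U=(I-c\Sigma)(\Sigma-R)^{-1}U$. Finally, $U^T(I-c\Sigma)=(1-c^2)U^T-cU^T(\Sigma-R)$. ∎

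**Lemma 3.** *Let $J$ be a reflection of $\mathcal H$ and $N=(I-R^2)^{-1/2}$. Then the equation*
$$\Sigma N(I+RJ)=N(J+R) \tag{4}$$
*defines a reflection $\Sigma$. The matrix $\Delta$ that it dilates satisfies $\|\Delta\|\le\varepsilon$ and $M_\Delta(t)=\varepsilon U^TJU$.*

*Proof.* By (4), $\Sigma=I$ on $N(I+R)\ker(J-I)$ and $\Sigma=-I$ on $N(I-R)\ker(J+I)$. These subspaces are orthogonal complements, because $N^2(I+R)(I-R)=I$. Equation (4) also gives $(\Sigma-R)N(I+RJ)=N^{-1}J$, that is, $(\Sigma-R)^{-1}=N(J+R)N$. Now apply Lemma 2 and $RU=cU$. ∎

The spectrum of $\operatorname{artanh}(\varepsilon Q_t)$ has endpoints $-a_+$ and $a_-$, where $a_\pm=\operatorname{artanh}\big(\varepsilon/(g_\pm\mp t)\big)$. We write $R_t$ for the matrix (3) with the centering choice $c=\tanh\frac{a_+-a_-}2$. Then
$$\|R_t\|=\rho(t):=\tanh\frac{a_++a_-}{2}. \tag{5}$$

**Lemma 4.** *The number $\rho_*$ in (2) equals $\max_{|t|\le\varepsilon}\rho(t)$, and $q/2\le\rho_*\le q$. Moreover,*
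$$\|R_t-R_{t'}\|\le\frac{q^2}{1-q^2}\,\frac{|t-t'|}{\varepsilon}\qquad(|t|,|t'|\le\varepsilon).$$

*Proof.* The function $a_++a_-$ is convex in $t$. Its values at the two endpoints are $\frac12\log\frac{1+2\varepsilon/g_\mp}{1-2\varepsilon/g_\pm}$, and the larger one is $\frac12\log\kappa$. This maximum lies between $\operatorname{artanh}q$ and $2\operatorname{artanh}q$, which gives the bounds on $\rho_*$.

The matrices $R_t$ share an orthonormal eigenbasis. Put $L=q^2/(\varepsilon(1-q^2))$. Each eigenvalue of $\operatorname{artanh}(\varepsilon Q_t)$ has derivative in $[-L,0]$, and $(a_+-a_-)/2$ has derivative in $[0,L]$. Since $\tanh$ is 1-Lipschitz, the last claim follows. ∎

## 3 Optimal error bounds for eigenvalues

### 3.1 Upper bounds

The fractional exponent comes from the following proposition on linear systems with several right-hand sides.

**Proposition 1.** *Let $T$ be a linear map of a Euclidean space with $\|T\|\le\rho$, where $0<\rho<1$. Let $B$ have $\mu$ orthonormal columns, and let $\mu\le k<2\mu$. Starting from $B$ and using linear combinations, inner products and $k$ applications of $T$ to vectors, one can find $Y$ such that*
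$$\|B-(I-T)Y\|\le\min\big\{\rho,\ (1+C_\mu\rho^{1/\mu})\rho^{k/\mu}\big\}.$$
*The columns of $Y$ lie in the span of the vectors to which $T$ was applied, and $C_\mu$ depends only on $\mu$.*

*Proof.* The choice $Y=B$ gives the bound $\rho$. It also gives the second bound if $k=\mu$, or if $\rho$ exceeds a positive constant depending on $\mu$. So assume that $a:=k/\mu\in(1,2)$ and that $\delta:=\rho^{1/\mu}$ is small. Implied constants depend only on $\mu$.

Let $d=\gcd(k,\mu)$ and $p=\mu/d$. Split $B=(B_1\ \cdots\ B_p)$ into blocks of $d$ columns. Put $K=\rho^{-1}(I-BB^T)T$, so that $\|K\|\le1$ and $B^TK=0$. Write $A\equiv A'$ if $A-A'=(I-\rho K)Y$, where the columns of $Y$ lie in the span of the vectors to which $T$ has been applied.

We maintain an index $j$, a number $x\ge0$ and a block $H$ with
$$B_j\equiv\rho^{a-x}H. \tag{6}$$
Start with $(j,x,H)=(1,a,B_1)$, and repeat the following until $x=0$.

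(i) If $x\ge1$, apply $T$ to $H$, and replace $(x,H)$ by $(x-1,KH)$. Since $H\equiv\rho KH$, (6) persists.

(ii) If $0<x<1$, apply $T$ to $Y_{j+1}:=B_{j+1}-\rho^{1-x}H$. With $H':=H+\rho^xKY_{j+1}$, we obtain
$$B_{j+1}\equiv\rho^{1-x}H',\qquad B_j-\rho^{a-1}B_{j+1}\equiv-\rho^aKY_{j+1}. \tag{7}$$
Replace $(j,x,H)$ by $(j+1,x+a-1,H')$. Again (6) persists.

After $l$ steps, $x=ja-l$. This is not an integer for $j<p$, and it is an integer for $j=p$. So the process stops with $j=p$ after $pa=k/d$ steps, having applied $T$ to $k$ vectors. The first and last steps are of type (i).

In a step of type (ii), both $\rho^x$ and $\rho^{1-x}$ are at most $\delta$. Hence, after the first step, we always have
$$\|H\|\le1+O(\delta),\qquad \|B^TH\|=O(\delta),\qquad Y_j=B_j+O(\delta).$$
Let $H_*$ be the block to which $T$ is applied in the last step. These estimates show that $(-Y_2\ \cdots\ -Y_p\ \ H_*)$ has norm at most $1+O(\delta)$. By (6) and (7),
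$$B(I-\rho^{a-1}S)\equiv\rho^aK\,(-Y_2\ \cdots\ -Y_p\ \ H_*),$$
where $S$ is a block shift. Since $\rho^{a-1}\le\delta$, we obtain $Y$ and $P$ with $B=(I-\rho K)Y+P$ and $\|P\|\le(1+O(\delta))\rho^a$. In particular, $\|Y\|=O(1)$.

Finally, $(I-T)Y=B(I-B^TTY)-P$ and $\|B^TTY\|=O(\rho)$. Thus $Y(I-B^TTY)^{-1}$ has the required property. ∎

We can now prove (2).

**Theorem 1.** *For $0<\varepsilon<r_m$ and $k\ge\mu$, we have*
$$e_k(X,\varepsilon)\le C\,\varepsilon\,\rho_*^{2k/\mu}.$$
*Here $C$ depends only on $\mu$ and $\varepsilon/r_m$. For fixed $\mu$, $C=1+O((\varepsilon/r_m)^{1/\mu})$ as $\varepsilon/r_m\to0$.*

*Proof.* **Step 1: simulating a dilation.** The reflection
$$\Sigma=\begin{pmatrix}\Delta/\varepsilon&\Gamma\\ \Gamma&-\Delta/\varepsilon\end{pmatrix},\qquad\Gamma=(I-\Delta^2/\varepsilon^2)^{1/2},$$
dilates $\Delta$. Call a vector *available* if it is stored as $x+\Sigma y$, where $x,y\in\mathbb R^n$ and $\Delta y$ are known. Inner products of available vectors are known, since
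$$(x+\Sigma y)^T(x'+\Sigma y')=x^Tx'+y^Ty'+(x^T\Delta y'+x'^T\Delta y)/\varepsilon .$$
Multiplication by $R_t$ preserves availability at no cost, since
$$R_t(x+\Sigma y)=c(x+\Sigma y)+(R_t-cI)(x+\Delta y/\varepsilon).$$
The vector $\Sigma(x+\Sigma y)=y+\Sigma x$ becomes available after the single product $\Delta x$. So one application of $R_t\Sigma$ costs one product.

**Step 2: a residual bound.** At any time, let $\mathcal I$ be the set of values $\lambda_m(X+\Delta')$, where $\Delta'\in\mathcal S^n$ has norm at most $\varepsilon$ and agrees with the products received. These $\Delta'$ form a compact convex set. Hence $\mathcal I$ is a compact interval determined by the data.

Suppose that $Z$ has $\mu$ columns and that $Z$ and $\Sigma Z$ are available. Put $P_t=U-(\Sigma-R_t)Z$. Then
$$U^T(\Sigma-R_t)^{-1}U=Z^TU+P_t^TZ+P_t^T(\Sigma-R_t)^{-1}P_t .$$
The first two terms on the right, and also $\|P_t\|$, are determined by the data. By Lemma 2, the matrices $M_{\Delta'}(t)$ for two consistent perturbations therefore differ in norm by at most $2\varepsilon\|P_t\|^2/(1-q)$. Applying Lemma 1 to perturbations that attain the endpoints of $\mathcal I$, we get
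$$|\mathcal I|\le\frac{2\varepsilon}{1-q}\|P_t\|^2\qquad\text{for every }t\in\mathcal I. \tag{8}$$

**Step 3: the algorithm.** There are $p=\lfloor k/\mu\rfloor$ stages, numbered $0,\dots,p-1$. Each uses $\mu$ products, except the last, which uses $k'=k-(p-1)\mu\in[\mu,2\mu)$. Start with $Z=0$, $t_0=0$ and $\mathcal I_0=[-\varepsilon,\varepsilon]$. Stage $j$ proceeds as follows.

1. Factor $P_{t_j}=BA$, where $B$ has $\mu$ available orthonormal columns. If $P_{t_j}$ is rank deficient, complete $B$ using the columns of $U$.
2. Apply Proposition 1 with $T=R_{t_j}\Sigma$ and $\rho=\rho_*$, and replace $Z$ by $Z+\Sigma YA$. This replaces $P_{t_j}$ by $(B-(I-T)Y)A$.
3. Let $t_{j+1}$ be the point of the new interval $\mathcal I_{j+1}$ nearest to $t_j$. If $\|P_{t_{j+1}}\|>1$, reset $Z=0$.

The output is the midpoint of $\mathcal I_p$.

**Step 4: the error.** Let $s_j\le1$ be the norm of $P_{t_j}$ after $j$ stages, and put $d_j=|t_{j+1}-t_j|/\varepsilon$. Let $\gamma_j\le\rho_*$ be the bound that Proposition 1 gives in stage $j$. After item 2 we have $\|P_{t_j}\|\le1$, and so $\|Z\|\le2/(1-q)$. Lemma 4 then yields
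$$s_{j+1}\le\gamma_js_j+L_1d_j,\qquad L_1:=\frac{2q^2}{(1-q^2)(1-q)}. \tag{9}$$
The intervals are nested, so $\varepsilon d_j\le|\mathcal I_j|-|\mathcal I_{j+1}|$ and $\sum_jd_j\le2$. Summing (9) gives
$$\sum_js_j\le L_2:=\frac{1+2L_1}{1-q}.$$
By (8), we also have $d_j\le2s_j^2/(1-q)$. Hence $s_{j+1}\le s_j(\gamma_j+L_3s_j)$, where $L_3:=2L_1/(1-q)$. Multiply these inequalities, and use $q/2\le\rho_*\le q$ and $k'/\mu\le2-1/\mu$. The result is
$$s_p\le\rho_*^{k/\mu}\exp\Big(\frac{2L_2L_3}{q}\Big)\Big(1+C_\mu q^{1/\mu}+L_3(2/q)^{2-1/\mu}\Big).$$
By (8), the error is at most $\varepsilon s_p^2/(1-q)$. Since $L_2=O(1)$ and $L_3=O(q^2)$ as $q\to0$, the theorem follows. ∎

**Remark.** The interval $\mathcal I$ is explicit. Let the columns of $V$ be the vectors queried so far, and put $A_\pm=\varepsilon V\mp\Delta V$. The greatest and least consistent perturbations in the order $\preceq$ are Krein's extremal extensions (see [4]),
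$$\Delta_\pm=\pm\big(\varepsilon I-A_\pm(V^TA_\pm)^\dagger A_\pm^T\big).$$
The endpoints of $\mathcal I$ are therefore $\lambda_m(X+\Delta_\pm)$.

### 3.2 Lower bounds

All our lower bounds for $k\ge\mu$ come from one construction.

**Proposition 2.** *Let $k\ge\mu$ and $|t|<\varepsilon$, and let $R$ be given by (3) for some $c$ and $n'$. Suppose that $0<\rho_0\le\rho<1$ and $\|R\|\le\rho$. Suppose also that $R$ has at least $14k$ eigenvalues in each of $[\rho_0,\rho]$ and $[-\rho,-\rho_0]$, counted with multiplicity. Then*
$$e_k(X,\varepsilon)\ge\frac{1-q^2}{4\omega}(\varepsilon-|t|)\,\rho_0^{2k/\mu},\qquad\omega:=\frac{\rho^2(1-\rho_0^2)}{\rho_0^2(1-\rho^2)}\ge1. \tag{10}$$
*If $\mu\le2$ and $t=0$, then also $e_k(X,\varepsilon)\ge(1-q^2)\,\varepsilon\rho_0^{2k/\mu}$.*

*Proof.* We answer the queries of a given algorithm while building the reflection $J$ of Lemma 3 piece by piece.

**Step 1: states and moves.** A state is a subspace $\mathcal L\subset\mathcal H$ together with a reflection $J$ of $\mathcal L$, extended by zero on $\mathcal L^\perp$. Initially $\mathcal L=\{0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and put
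$$F=U^TJU,\qquad G=(I-\Pi)U,\qquad V=G^TG .$$
By Lemma 3, the two reflections $J\pm(I-\Pi)$ yield perturbations $\Delta^\pm$ of norm at most $\varepsilon$ with
$$M_{\Delta^\pm}(t)=\varepsilon(F\pm V). \tag{11}$$

Given a unit vector $y\perp\mathcal L$, put $u=U^Ty=G^Ty$. We allow two moves.

- A *signed move* adjoins $y$ to $\mathcal L$ and sets $Jy=\pm y$. It adds $\pm uu^T$ to $F$ and subtracts $uu^T$ from $V$.
- A *neutral move* takes a unit vector $z$ orthogonal to $\mathcal L$, $y$ and $\operatorname{ran}U$. It adjoins $y$ and $z$, and sets $Jy=z$, $Jz=y$. It leaves $F$ unchanged and subtracts $uu^T$ from $V$.

We will make at most one neutral move to answer each query. All other moves together will add at most $4\mu$ dimensions to $\mathcal L$. Since $\dim\mathcal H\ge28k$, there is always room for the auxiliary orthogonal vectors used below.

**Step 2: answering a query.** Let $v\in\mathbb R^n$ be queried. Since $\|RJ\|<1$, there is a unique decomposition
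$$N^{-1}v=(I+RJ)y_0+v',\qquad y_0\in\mathcal L,\quad v'\perp\mathcal L .$$
We call $v'$ the *remainder*. If $v'=0$, then (4) shows that $\Sigma v=N(J+R)y_0$ for every extension of $J$ to a reflection of $\mathcal H$. So $\Delta v$ is determined, and we return it.

Otherwise, scale $v$ so that $\|v'\|=1$. The space $\mathcal O=\mathcal L+\operatorname{ran}U+\mathbb Rv'$ has dimension at most $5\mu+2k-1<7k$. Each of the two spectral subspaces of $R$ in the hypothesis therefore contains a nonzero vector orthogonal to $\mathcal O+R\mathcal O$. A suitable combination of these two vectors is a unit vector $z$ with
$$z\perp\mathcal O,\qquad Rz\perp\mathcal O,\qquad z^TRz=0,\qquad\varrho:=\|Rz\|\in[\rho_0,\rho].$$
Make the neutral move with this $z$ and with $y=\sqrt{1-\varrho^2}\,v'-Rz$. Then $(I+RJ)y=\sqrt{1-\varrho^2}\,v'$, so the remainder becomes zero and the query can be answered. The effect on $V$ is
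$$V\longmapsto V-(1-\varrho^2)ww^T,\qquad w=G^Tv'. \tag{12}$$
Inverses and determinants of $V$ will be taken on its range. Since $w^TV^{-1}w\le1$, the update (12) preserves the range and multiplies $\det V$ by at least $\rho_0^2$.

This already proves the last claim. Suppose $t=0$ and no other moves are made. At the end, $F=0$ and $\det V\ge\rho_0^{2k}$. By (11) and Lemma 1,
$$\lambda_m(X+\Delta^+)-\lambda_m(X+\Delta^-)\ge(1-q^2)\,\varepsilon\big(\lambda_i(V)+\lambda_{\mu+1-i}(V)\big).$$
For $\mu\le2$, the sum in parentheses is at least $2(\det V)^{1/\mu}$. The algorithm cannot distinguish $\Delta^+$ from $\Delta^-$, so its error is at least half this difference.

**Step 3: the invariant for general $\mu$.** Put
$$\tau=\tfrac14(1-|t|/\varepsilon)\rho_0^{2k/\mu},\qquad\eta=\tau/\omega .$$
Let $u_l$ be the columns of $U$, and choose orthonormal vectors $f_1,\dots,f_\mu\perp\operatorname{ran}U$. Before the first query, make $\mu$ signed moves along $\sqrt{|t|/\varepsilon}\,u_l+\sqrt{1-|t|/\varepsilon}\,f_l$, with the sign of $t$. Then $F=(t/\varepsilon)I$ and $V=(1-|t|/\varepsilon)I$.

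We maintain orthonormal *frozen* vectors $x_1,\dots,x_j\in\mathbb R^\mu$, with orthogonal complement $\mathcal A$, such that
$$F=\frac t\varepsilon I+\eta\sum_{l\le j}\pm x_lx_l^T,\qquad\operatorname{ran}V=\mathcal A,\qquad V\succeq\tau I\ \text{ on }\mathcal A. \tag{13}$$
The sign is $+$ for $l<i$ and $-$ for $l\ge i$. Define the potential
$$\Phi=\det\big(V|_{\mathcal A}/(4\tau)\big),$$
with $\Phi=1$ if $\mathcal A=\{0\}$. Initially $\Phi=\rho_0^{-2k}$.

A unit vector $x\in\mathcal A$ is frozen by two moves. Let $b=\eta\,x^TV^{-1}x\le1$. The *opening move* is the signed move along
$$y=\sqrt\eta\,GV^{-1}x+\sqrt{1-b}\,f, \tag{14}$$
where $f$ is a unit vector orthogonal to $\mathcal L$, $\operatorname{ran}U$ and the remainder of any pending query. Here $U^Ty=\sqrt\eta\,x$.

The *closing move* is a neutral move along $Gx/\|Gx\|$ for the then current $G$. It is omitted if $Gx=0$. It replaces $V$ by the Schur complement
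$$V/x:=V-\frac{Vxx^TV}{x^TVx}.$$
For matrices positive definite on $\mathcal A$, we use three standard facts. The map $V\mapsto V/x$ is monotone. The least eigenvalue of $V/x$ on $\mathcal A\cap x^\perp$ is at least that of $V$ on $\mathcal A$. Also, $\det(V/x)=\det V/(x^TVx)$.

**Step 4: the strategy.** Before each query, freeze one by one the eigenvectors of $V|_{\mathcal A}$ with eigenvalue below $3\tau$. Each such freezing leaves the other eigenvalues unchanged, preserves (13), and strictly increases $\Phi$. So we may assume $V\succeq3\tau I$ on $\mathcal A$ when a query arrives.

If the remainder is zero, or if $w=0$ in (12), answering changes neither $F$ nor $V$. Otherwise put $\theta=V^{-1}w$ and $x=\theta/\|\theta\|$. Since $\theta^TV\theta\le1$, we have $\|\theta\|^2\le1/(x^TVx)$. There are two cases.

*Case 1: $\rho_0^2\,x^TVx\ge\frac32\tau$.* Answer as in Step 2. This multiplies $\Phi$ by at least $\rho_0^2$. By the Sherman–Morrison formula, the new $V^{-1}$ has norm at most $1/(3\tau)+\|\theta\|^2/\rho_0^2\le1/\tau$. So (13) persists.

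*Case 2: $\rho_0^2\,x^TVx<\frac32\tau$.* Make the opening move for $x$, then answer as in Step 2, and then make the closing move. Here $b\le1/(3\omega)\le1/3$. Use the subscript 1 for the state after the opening move and the subscript 2 for the state after the answer. Then
$$V_1=V-\eta xx^T\succeq\tfrac23V,\qquad\det V_1=(1-b)\det V\ge\tfrac23\det V. \tag{15}$$

The opening move changes the remainder from the unit vector $v'$ to some $v''$. We show that this change is small. With $y$ from (14), put $s=y^Tv'=\sqrt\eta\,x^T\theta$ and $p=v'-sy$. Then $s^2\le b$ and $\|p\|^2=1-s^2$.

Write $v'=(I+RJ_1)y_1+v''$ with $y_1\in\mathcal L_1$. Projecting onto $\mathcal L_1$ and its orthogonal complement gives
$$\Pi_1RJ_1y_1=sy-y_1,\qquad(I-\Pi_1)RJ_1y_1=p-v''.$$
Consequently,
$$\|p-v''\|^2\le\rho^2\|y_1\|^2-(\|y_1\|-|s|)^2\le\frac{\rho^2s^2}{1-\rho^2}. \tag{16}$$

We claim that
$$\det(V_2/x)\ge\tfrac23\det(V_1/x). \tag{17}$$
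This is clear if $v''=0$. Otherwise, let $\mathcal W$ be the orthogonal complement of $G_1x$ in $\operatorname{ran}G_1$. Let $c_1$ and $c_2$ be the lengths of the projections of $v''/\|v''\|$ onto $\mathbb RG_1x$ and $\mathcal W$, respectively. We have
$$G_1^Tp=w-\eta(x^T\theta)x=V_1\theta=G_1^T(G_1\theta),$$
so $p\perp\mathcal W$. Hence $c_2$ is at most the sine of the angle between $v''$ and $p$. By (16),
$$c_2^2\le\frac{\|p-v''\|^2}{\|p\|^2}\le\frac{\rho^2}{1-\rho^2}\cdot\frac b{1-b}.$$
Put $A=1-(1-\varrho^2)(c_1^2+c_2^2)$, so that $A\ge\varrho^2\ge\rho_0^2$. The update (12) gives
$$\det V_2=A\det V_1,\qquad x^TV_2x=\big(A+(1-\varrho^2)c_2^2\big)\,x^TV_1x .$$
Therefore
$$\frac{\det(V_1/x)}{\det(V_2/x)}=1+\frac{(1-\varrho^2)c_2^2}{A}\le1+\frac{\omega b}{1-b}\le\frac32,$$
which proves (17).

Since $V_2/x\preceq V_1/x$, (17) implies $V_2/x\succeq\frac23(V_1/x)$. By (15), this is at least $\frac43\tau I$ on $\mathcal A\cap x^\perp$, so (13) persists. Moreover,
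$$\det(V_2/x)\ge\frac49\,\frac{\det V}{x^TVx}>\frac{8\rho_0^2}{27\tau}\det V .$$
Thus $\Phi$ is multiplied by more than $\frac{32}{27}\rho_0^2$.

**Step 5: conclusion.** Each query multiplies $\Phi$ by at least $\rho_0^2$, and each freezing brings a strict gain. So $\Phi\ge1$ throughout, and $\Phi>1$ once a vector has been frozen. Hence $\mathcal A$ never becomes $\{0\}$.

At most $\mu-1$ vectors are therefore frozen. At most $i-1$ of them have sign $+$, and at most $\mu-i$ have sign $-$. By (13) and $\tau\ge\eta$,
$$\lambda_i(F+V)\ge t/\varepsilon+\eta,\qquad\lambda_i(F-V)\le t/\varepsilon-\eta .$$
By (11) and Lemma 1, the numbers $\lambda_m(X+\Delta^\pm)$ differ by at least $2(1-q^2)\varepsilon\eta$. Both perturbations agree with all the answers given, so (10) follows. ∎

The main theorem of this subsection follows by choosing $c$ in two ways.

**Theorem 2.** *Let $0<\varepsilon<r_m$.*

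*(i) If $k<\mu$, then $e_k(X,\varepsilon)=\varepsilon$.*

*(ii) If $k\ge\mu$ and $n\ge29k$, then there are $C_1,C_2>0$, depending on $X$ and $k$, such that for all sufficiently small $\varepsilon$,*
$$C_1\varepsilon^{1+2k/\mu}\le e_k(X,\varepsilon)\le C_2\varepsilon^{1+2k/\mu}.$$

*(iii) Let $k\ge\mu$, and suppose that each of $g_+$ and $-g_-$ that is finite has multiplicity at least $14k$ as an eigenvalue of $X$. Then*
$$e_k(X,\varepsilon)\ge\tfrac14(1-q^2)(\varepsilon-|t|)\,\rho(t)^{2k/\mu}\qquad\text{for all }|t|<\varepsilon .$$
*If moreover $\mu\le2$, then $e_k(X,\varepsilon)\ge(1-q^2)\,\varepsilon\rho(0)^{2k/\mu}$.*

*Proof.* (i) The output $\hat\lambda=0$ has error at most $\varepsilon$. For the converse, we build $\Delta=UAU^T$. Whenever $U^Tv$ has a nonzero component orthogonal to the subspace on which $A$ is already defined, declare that component an eigenvector of $A$. Give it the eigenvalue $\varepsilon$ the first $i-1$ times, and $-\varepsilon$ afterwards. The latter happens at most $\mu-i$ times. Completing $A$ by $\pm\varepsilon I$ gives $\lambda_m(X+\Delta)=\pm\varepsilon$.

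(ii) The upper bound is Theorem 1. For the lower bound, take $t=0$ and $n'=14k$. Since $n-\mu\ge28k$, at least $14k$ nonzero eigenvalues of $Q_0$ have a common sign $\sigma$. Their moduli are at least $1/\|X\|$. Put
$$\rho_0=\tanh\big(\tfrac12\operatorname{artanh}(\varepsilon/\|X\|)\big),\qquad c=-\sigma\rho_0 .$$
By (3), $\sigma R\succeq\rho_0I$ on the span of the corresponding eigenvectors, and $\sigma R=-\rho_0I$ on $\mathbb R^{n'}$. Both $\rho_0$ and $\rho:=\|R\|$ are of exact order $\varepsilon$, so $\omega$ stays bounded as $\varepsilon\to0$. Now apply (10).

(iii) Take $n'=14k$ and $R=R_t$. Then $R=\rho(t)I$ on the eigenspace of $-g_-$, or on $\mathbb R^{n'}$ if $g_-=\infty$. Likewise, $R=-\rho(t)I$ on the eigenspace of $g_+$, or on $\mathbb R^{n'}$ if $g_+=\infty$. Proposition 2 applies with $\rho_0=\rho=\rho(t)$ and $\omega=1$. ∎

Together, Theorems 1 and 2 give the best bounds in terms of the multiplicity and the gaps alone.

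**Corollary 1.** *Fix $\mu$, $i_m$, $g_+$ and $g_-$. Let $\bar e_k(\varepsilon)$ be the supremum of $e_k(X,\varepsilon)$ over all $n$, $X$ and $m$ with these data, and let $h=2/(1/g_++1/g_-)$.*

*(i) For every $0<\varepsilon<r_m$,*
$$\lim_{k\to\infty}\bar e_k(\varepsilon)^{1/k}=\rho_*^{2/\mu}.$$

*(ii) For every $k\ge\mu$,*
$$\frac14\le\liminf_{\varepsilon\to0}\frac{\bar e_k(\varepsilon)}{\varepsilon(\varepsilon/h)^{2k/\mu}}\le\limsup_{\varepsilon\to0}\frac{\bar e_k(\varepsilon)}{\varepsilon(\varepsilon/h)^{2k/\mu}}\le1 .$$
*If $\mu\le2$, the limit exists and equals 1.*

*Proof.* For (i), take $k$th roots in Theorem 1 and Theorem 2(iii), and use $\sup_{|t|<\varepsilon}\rho(t)=\rho_*$. For (ii), take $t=0$. By (5), both $\rho(0)$ and $\rho_*$ equal $(\varepsilon/h)(1+O(\varepsilon))$. ∎

We do not know whether the limit in (ii) equals 1 for $\mu\ge3$.

## 4 Error bounds for singular values

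Let $Z\in\mathbb R^{n_1\times n_2}$ be a known nonzero matrix, and let $1\le m\le\min\{n_1,n_2\}$. Following [11], we associate with $Z$ and a perturbation $E$ the symmetric matrices
$$X=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix},\qquad\Delta=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}.$$
Let $\mu$, $r_m$ and $\rho_*$ be defined for the eigenvalue $\lambda_m(X)=\sigma_m(Z)$. If $\sigma_m(Z)>0$, then $\mu$ is its multiplicity as a singular value.

**Theorem 3.** *Let $0<\varepsilon<r_m$ and $k\ge\mu$. There is a deterministic algorithm that uses $k$ products with $E$ and $k$ products with $E^T$, and returns a number $\hat\sigma$ such that*
$$|\hat\sigma-\sigma_m(Z+E)|\le C\,\varepsilon\,\rho_*^{2k/\mu}\qquad\text{whenever }\|E\|\le\varepsilon .$$
*Here $C$ is the constant of Theorem 1.*

*Proof.* We have $\|\Delta\|=\|E\|$ and $\lambda_m(X+\Delta)=\sigma_m(Z+E)$. One product with $\Delta$ consists of one product with $E$ and one with $E^T$. So Theorem 1 applies. ∎

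The perturbations built in Proposition 2 need not have this block form, so we make no claim of optimality for Theorem 3.

## References

[1] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191 (2023).

[2] M. Carlsson. Perturbation theory for the spectral decomposition of Hermitian matrices. arXiv:1809.09480 (2018).

[3] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang and Z. Zhou. Constructing tight fusion frames. *Applied and Computational Harmonic Analysis* 30, pp. 175–187 (2011).

[4] C. Davis, W. M. Kahan and H. F. Weinberger. Norm-preserving dilations and their applications to optimal error bounds. *SIAM Journal on Numerical Analysis* 19, pp. 445–469 (1982).

[5] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).

[6] D. J. Eyre and G. W. Milton. A fast numerical scheme for computing the response of composites using grid refinement. *European Physical Journal Applied Physics* 6, pp. 41–47 (1999).

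[7] P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae* 2, pp. 125–134 (1950).

[8] J.-B. Hiriart-Urruty and D. Ye. Sensitivity analysis of all eigenvalues of a symmetric matrix. *Numerische Mathematik* 70, pp. 45–72 (1995).

[9] R. A. Horn and C. R. Johnson. *Matrix Analysis.* Cambridge University Press (1985).

[10] T. Kato. *Perturbation Theory for Linear Operators.* Springer (1966).

[11] Z. Lu and T. K. Pong. Error bounds for first- and second-order approximations of eigenvalues and singular values. Manuscript (2011).

[12] R. A. Meyer, C. Musco and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2024).

[13] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity* 8, pp. 153–175 (1992).

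[14] B. N. Parlett. *The Symmetric Eigenvalue Problem.* SIAM (1998).

[15] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221 (2018).

[16] B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373 (2026).

[17] M. Torki. Second-order directional derivatives of all eigenvalues of a symmetric matrix. *Nonlinear Analysis* 46, pp. 1133–1150 (2001).

[18] M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460 (2019).

[19] E. Wigner. On a modification of the Rayleigh–Schrödinger perturbation theory. *Mathematischer und Naturwissenschaftlicher Anzeiger der Ungarischen Akademie der Wissenschaften* 53, pp. 477–482 (1935).
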